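\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bAh}{\widehat{\mathbf{A}}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bb}{\mathbf{b}}
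\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\av}[1]{\lVert #1\rVert_{\mathrm{av}}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\Wass}{\mathcal{W}_2}
\newcommand{\toP}{\xrightarrow{\ \PP\ }}

\title{A short proof of universality for approximate message passing\\
under a fourth-moment tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the state evolution theorem of Dwivedi and Kim for approximate message passing (AMP). The theorem covers rectangular matrices with independent standardized entries whose fourth powers are uniformly integrable, and Lipschitz nonlinearities of class $C^1$. The main observation is that a sparse correction of vanishing operator norm gives a Gaussian matrix the third moments of any bounded ensemble. Once three moments agree, the ordinary Lindeberg replacement needs only Euclidean norm bounds on the derivatives of the iterates. For bounded smooth nonlinearities, these bounds follow from the product and chain rules. One perturbation argument removes the sparse correction, the smoothing, and the truncation. The proof uses no leave-one-out estimate, combinatorial expansion, or non-Gaussian universality theorem. Apart from textbook facts, its inputs are those of the original proof: Gaussian state evolution and Lata{\l}a's norm bound.
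\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate message passing (AMP) estimates a signal $\bx_0$ from observations
\[
\by=\bA\bx_0+\bw
\]
through repeated multiplication by the $n\times N$ matrix $\bA$ and its transpose. When $\bA$ has independent and identically distributed (i.i.d.)\ Gaussian entries, Bayati and Montanari \cite{BM11} show that the empirical law of the iterates has a Gaussian limit. The recursion for its covariance is called state evolution. Dwivedi and Kim \cite[Theorem~2.11]{DK26} obtain the same limit for independent standardized entries with uniformly integrable fourth powers. This paper gives a simpler proof of their theorem, with all of its conclusions.

The difficulty in comparing two ensembles is the third moment. For bounded smooth nonlinearities, Euclidean norm estimates show that the derivatives of an empirical average in one matrix entry are $O(n^{-1/2})$. If two moments agree, replacing the entries one at a time then gives the error bound $n^2\cdot n^{-3/2}\cdot n^{-1/2}=1$, which just fails to vanish.

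Earlier comparison proofs sharpen the derivative estimates. Chen and Lam \cite{CL21} bound moments of individual coordinates of derivatives of every order. Han \cite{Han25} proves delocalization of the iterates and their derivatives by a recursive leave-$k$-out method. Dwivedi and Kim \cite[Section~4]{DK26} combine cavity bounds, an expansion of the derivatives into source terms, an estimate for the sum of all third derivatives, and a randomized replacement. Other approaches use trees, tensor networks, or diagrams \cite{BLM15,WZF,GJKP26}, or a dynamical cavity method \cite{DGPZ26}.

We keep the crude estimate and change the comparison matrix. Let $\bX$ be a truncation of $\bA$, let $\bG$ be Gaussian, and let $\bJ$ have i.i.d.\ Bernoulli$(1/n)$ entries. With $\odot$ denoting the entrywise product, set
\begin{equation}\label{eq:Y}
\bY=\sqrt{1-n^{-1/3}}\;\bG+\bS,\qquad \bS=n^{1/3}\,\bJ\odot\bX .
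\end{equation}
Then $\norm{\bY-\bG}\to0$ in probability, so $\bY$ inherits state evolution from $\bG$. The entries of $\bY$ and $\bX$ have the same first \emph{three} moments, and their fourth moments are $O(n^{-5/3})$. The replacement error becomes $n^2\cdot n^{-5/3}\cdot n^{-1/2}=n^{-1/6}$.

Several ingredients are borrowed. The replacement is Lindeberg's, in the form of \cite{Chatterjee06}. Matching moments with an ensemble that has a Gaussian component is standard in random matrix theory \cite{TV11,EYY12}. Multipliers that preserve third moments are used in the wild bootstrap \cite{Mammen93,DZ20}. The particular feature of \eqref{eq:Y} is that the part carrying the third moment vanishes in operator norm, and we know of no earlier use of this for AMP. The truncation step follows \cite[Section~5.3]{DK26}. The perturbation argument is a version of the stability and approximation arguments in \cite{BMN20,CL21,WZF,DK26}. Both are proved in full below.

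Section~\ref{sec:setting} states the theorem. Section~\ref{sec:gaussian} records the Gaussian input and the properties of $\bY$. Section~\ref{sec:universality} treats bounded entries and bounded smooth nonlinearities, and Section~\ref{sec:assembly} deduces the general case. Section~\ref{sec:scope} compares the two proofs and weakens the tail condition.

\section{Setup and Main Result}\label{sec:setting}

\subsection{Notation}

The horizon $T\ge0$ is fixed. Unless another index is named, limits are taken as $n\to\infty$ with $\rho_n=n/N\to\rho\in(0,\infty)$. The letter $c$ stands for a finite constant that does not depend on $n$ and may change between occurrences.

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, $\bA^*$ for the transpose, and $\be_i$ for a standard basis vector. For $\bu\in\R^d$, put $\langle\bu\rangle=d^{-1}\sum_iu_i$ and $\av{\bu}=d^{-1/2}\norm{\bu}$. Scalar functions act on vectors coordinate by coordinate. The matrix $\bG\in\R^{n\times N}$ has i.i.d.\ $\mathcal N(0,1/n)$ entries and is independent of all other data.

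The class $C_b^\infty$ consists of bounded smooth functions with bounded derivatives of every order. A function $\phi$ belongs to $\PL(2)$ if $\abs{\phi(\bu)-\phi(\bv)}\le c(1+\norm\bu+\norm\bv)\norm{\bu-\bv}$ for all $\bu,\bv$. Such a function is continuous and grows at most quadratically. The quadratic Wasserstein distance is $\Wass$.

\subsection{The recursion and its hypotheses}

Starting from $\bh^0=\mathbf 0\in\R^N$ and $\bm^{-1}=\mathbf 0\in\R^n$, define for $0\le t\le T$
\begin{equation}\label{eq:amp}
\begin{aligned}
\bq^t&=f_t(\bh^t,\bx_0), &\quad \lambda_t&=\rho_n^{-1}\langle\partial_1f_t(\bh^t,\bx_0)\rangle, &\quad \bb^t&=\bA\bq^t-\lambda_t\bm^{t-1},\\
\bm^t&=g_t(\bb^t,\bw), & \xi_t&=\langle\partial_1g_t(\bb^t,\bw)\rangle, & \bh^{t+1}&=\bA^*\bm^t-\xi_t\bq^t .
\end{aligned}
\end{equation}
We call $(\bA,f,g)$ a \emph{system}. All systems share the side data $(\bx_0,\bw)$. The empirical laws of a system are
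\[
\mu_n^H=\frac1N\sum_{j=1}^N\delta_{(h^1_j,\dots,h^{T+1}_j,x_{0j})},\qquad
\mu_n^B=\frac1n\sum_{i=1}^n\delta_{(b^0_i,\dots,b^T_i,w_i)} .
\]

\begin{assumption}[Matrix]\label{ass:matrix}
We have $A_{ij}=U_{ij}/\sqrt n$, where for each $n$ the $U_{ij}$ are independent with mean $0$ and variance $1$. Their laws may depend on $i,j,n$, and
\[
\nu_4(M):=\sup_{n,i,j}\E\bigl[U_{ij}^4;\ \abs{U_{ij}}>M\bigr]\longrightarrow0\qquad\text{as }M\to\infty .
\]
\end{assumption}

In particular, the fourth moments are uniformly bounded. The alternative hypothesis in \cite{DK26} is a uniform bound on $\E\abs{U_{ij}}^{2+2\alpha}$ for some $\alpha>1$. It gives $\nu_4(M)\le cM^{2-2\alpha}$, so it is a special case.

\begin{assumption}[Nonlinearities]\label{ass:functions}
For some $L<\infty$, each of the maps $f_t,g_t:\R^2\to\R$ with $t\le T$ is $C^1$, is $L$-Lipschitz, and has absolute value at most $L$ at the origin.
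\end{assumption}

\begin{assumption}[Side data]\label{ass:signal}
The coordinates of $\bx_0$ and $\bw$ are i.i.d.\ copies of $X_0$ and $W$, respectively, and all moments of $X_0$ and $W$ are finite. The matrix, $\bx_0$, and $\bw$ are independent.
\end{assumption}

Assumption~\ref{ass:signal} is in force throughout.

\subsection{Preliminaries}\label{sec:toolbox}

The next two lemmas are standard. Appendix~\ref{app:toolbox} recalls their proofs.

\begin{lemma}[Wasserstein convergence]\label{lem:W}
Let $\mu_n$ be random probability measures on $\R^d$ and let $\mu$ be a deterministic one, all with finite second moments.
\begin{enumerate}
\item[\textup{(a)}] If $\int\phi\,d\mu_n\toP\int\phi\,d\mu$ for $\phi=\norm{\cdot}^2$ and all $\phi\in C_c^\infty$, then $\Wass(\mu_n,\mu)\toP0$.
\item[\textup{(b)}] Suppose $\Wass(\mu_n,\mu)\toP0$. If deterministic continuous functions $\phi_n$ converge locally uniformly to $\phi$ and $\abs{\phi_n}\le c(1+\norm{\cdot}^2)$, then $\int\phi_n\,d\mu_n\toP\int\phi\,d\mu$.
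\end{enumerate}
\end{lemma}

\begin{lemma}[Sub-Gaussian norm moments]\label{lem:subg}
Let $\bD\in\R^{n\times N}$ have independent centered entries. Suppose each entry is either bounded by $\beta/\sqrt n$ or Gaussian with variance at most $\beta^2/n$. Then $\E\norm{\bD}^p\le c_{p,\beta}$ for every $p\ge1$.
\end{lemma}

\begin{theorem}[Lata{\l}a {\cite[Theorem~2]{Latala05}}]\label{thm:latala}
If $\bD\in\R^{n\times N}$ has independent centered entries, then $\E\norm\bD$ is at most a universal constant times
\[
\max_i\Bigl(\sum_j\E D_{ij}^2\Bigr)^{1/2}+\max_j\Bigl(\sum_i\E D_{ij}^2\Bigr)^{1/2}+\Bigl(\sum_{i,j}\E D_{ij}^4\Bigr)^{1/4}.
\]
In particular, $\E\norm\bD\le c\sqrt n\,\max_{i,j}\norm{D_{ij}}_{L^4}$.
\end{theorem}

\subsection{State evolution}

\begin{definition}[State evolution]\label{def:SE}
Put $H^0=0$. Let $(B^0,\dots,B^T)$ and $(H^1,\dots,H^{T+1})$ be centered Gaussian vectors, independent of $(X_0,W)$, whose possibly singular covariances are given recursively by
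\begin{equation}\label{eq:SE}
\begin{aligned}
\E[B^rB^s]&=\rho^{-1}\E[f_r(H^r,X_0)f_s(H^s,X_0)],\\
\E[H^{r+1}H^{s+1}]&=\E[g_r(B^r,W)g_s(B^s,W)].
\end{aligned}
\end{equation}
Let $\mu^H$ and $\mu^B$ be the laws of $(H^1,\dots,H^{T+1},X_0)$ and $(B^0,\dots,B^T,W)$. A system \emph{obeys state evolution} if
\begin{equation}\label{eq:main}
\int\phi\,d\mu_n^H\toP\int\phi\,d\mu^H
\quad\text{and}\quad
\int\phi\,d\mu_n^B\toP\int\phi\,d\mu^B
\qquad\text{for every }\phi\in\PL(2).
\end{equation}
\end{definition}

By Lemma~\ref{lem:W}, it suffices to check \eqref{eq:main} for $\phi=\norm{\cdot}^2$ and $\phi\in C_c^\infty$, and \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:mainW}
\Wass(\mu_n^H,\mu^H)+\Wass(\mu_n^B,\mu^B)\toP0 .
\end{equation}

\subsection{Main result}

Let $U_{ij}^{(M)}$ be the variable $U_{ij}\ind\{\abs{U_{ij}}\le M\}$ after centering and scaling to unit variance, and put $\bAh_M=(U_{ij}^{(M)}/\sqrt n)$. Lemma~\ref{lem:trunc} shows that this is well defined for large $M$.

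\begin{theorem}[Dwivedi and Kim {\cite[Theorem~2.11]{DK26}}]\label{thm:main}
Under Assumptions~\ref{ass:matrix}--\ref{ass:signal}, the system $(\bA,f,g)$ obeys state evolution. In addition:
\begin{enumerate}
\item[\textup{(a)}] For bounded $\phi\in\PL(2)$, the limits \eqref{eq:main} hold in $L^1$.
\item[\textup{(b)}] For each sufficiently large fixed $M$, the system $(\bAh_M,f,g)$ satisfies \eqref{eq:main} in $L^1$ for all $\phi\in\PL(2)$.
\item[\textup{(c)}] If all dimensions are realized on one probability space, then \eqref{eq:main} holds almost surely along a deterministic subsequence.
\end{enumerate}
\end{theorem}

\section{Gaussian Matrices and a Sparse Correction}\label{sec:gaussian}

\subsection{The Gaussian input}

Call $(f,g)$ \emph{regular} if $\E f_0(0,X_0)^2>0$ and, for $t\le T$, the maps $f_t,g_t$ lie in $C_b^\infty(\R^2)$ and are nonconstant in the first argument for every value of the second. We need the Gaussian theorem only in this nondegenerate case.

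\begin{theorem}[Bayati and Montanari {\cite[Theorem~2 and Lemma~1(b,c)]{BM11}}]\label{thm:BM}
Let $(f,g)$ be regular. Then the system $(\bG,f,g)$, with $\rho$ in place of $\rho_n$ in \eqref{eq:amp}, obeys state evolution.
\end{theorem}

Part (b) of the cited lemma gives the joint Gaussian limit, and part (c) identifies its covariance as \eqref{eq:SE}. The hypotheses of \cite{BM11} on $\bx_0$, $\bw$, and $\bq^0$ concern convergence of empirical laws and moments. They hold almost surely if the side data are realized as initial segments of two i.i.d.\ sequences, and the choice of realization does not affect \eqref{eq:main}.

\subsection{Matching the third moment}

\begin{lemma}[Sparse correction]\label{lem:Y}
Fix $\beta\ge1$. Let $\bX$ have independent centered entries of variance $1/n$ with $\abs{X_{ij}}\le\beta/\sqrt n$. Let $\bJ$ have i.i.d.\ Bernoulli$(1/n)$ entries, independent of everything else. Define $\bY$ and $\bS$ by \eqref{eq:Y}, and put $\bS_{\rm abs}=(\abs{S_{ij}})$. Then:
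\begin{enumerate}
\item[\textup{(a)}] $\E Y_{ij}^r=\E X_{ij}^r$ for $r=1,2,3$.
\item[\textup{(b)}] $\E\abs{X_{ij}}^p+\E\abs{Y_{ij}}^p\le c_{p,\beta}\,n^{-5/3}$ for every $p\ge4$.
\item[\textup{(c)}] $\E\norm{\bS_{\rm abs}}^p\to0$ for every $p\ge1$, and $\E\norm{\bY-\bG}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E S_{ij}^r=n^{r/3-1}\E X_{ij}^r$. Thus $S_{ij}$ is centered, has variance $n^{-1/3}/n$, and has the same third moment as $X_{ij}$. Second and third moments of independent centered variables add, which gives (a).

For $p\ge4$, we have $\E\abs{S_{ij}}^p\le n^{-1}(\beta n^{-1/6})^p\le\beta^pn^{-5/3}$. The $p$-th absolute moments of $X_{ij}$ and $G_{ij}$ are $O(n^{-2})$. This gives (b).

Let $\Delta$ be the largest row or column sum of $\bJ$. The operator norm of a nonnegative matrix is at most its largest row or column sum, so $\norm{\bS_{\rm abs}}\le\beta n^{-1/6}\Delta$. Summing over rows and columns,
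\[
\E e^{\Delta}\le(n+N)\Bigl(1+\frac{e-1}{n}\Bigr)^{\max(n,N)}\le cn .
\]
Since $\Delta^p\le p!\,e^\Delta$, we get $\E\norm{\bS_{\rm abs}}^p\le c_{p,\beta}\,n^{1-p/6}\to0$ for integers $p\ge7$. Jensen's inequality covers the other $p$. Finally, $\norm{\bY-\bG}\le n^{-1/3}\norm\bG+\norm{\bS_{\rm abs}}$, and $\E\norm\bG\le c$ by Lemma~\ref{lem:subg}.
\end{proof}

\section{Universality for Bounded Entries}\label{sec:universality}

\subsection{Perturbation of a system}

The following proposition is used twice: to pass from $\bG$ to $\bY$, and to remove the truncation and smoothing.

\begin{proposition}[State evolution passes to limits]\label{prop:limit}
Suppose that $(\bC^{(k)},f^{(k)},g^{(k)})$ obeys state evolution for each $k\ge1$. These systems may use $\rho$ in place of $\rho_n$. Let $(\bC,f,g)$ be a system such that:
\begin{enumerate}
\item[\textup{(i)}] $\norm\bC$ is bounded in probability, and $\lim_{k\to\infty}\limsup_{n\to\infty}\E\norm{\bC-\bC^{(k)}}=0$.
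\item[\textup{(ii)}] All the maps satisfy Assumption~\ref{ass:functions} with one $L$. As $k\to\infty$, the functions $f_t^{(k)}$, $g_t^{(k)}$, $\partial_1f_t^{(k)}$, $\partial_1g_t^{(k)}$ converge locally uniformly to $f_t$, $g_t$, $\partial_1f_t$, $\partial_1g_t$.
\end{enumerate}
Then $(\bC,f,g)$ obeys state evolution.
\end{proposition}

\begin{proof}
\emph{The limit laws.} We first show that the limit laws of the $k$-th system tend to $\mu^H$ and $\mu^B$ in $\Wass$ as $k\to\infty$. Write a centered Gaussian vector as $\Sigma^{1/2}Z$ with $Z$ standard Gaussian. Since the square root is continuous, convergence of $\Sigma$ gives convergence in $\Wass$, jointly with the independent variable $X_0$ or $W$. Suppose the law of $(H^0,\dots,H^t,X_0)$ converges, as it does for $t=0$. By \eqref{eq:SE} and Lemma~\ref{lem:W}(b), the covariance of $(B^0,\dots,B^t)$ converges, and hence so does the law of $(B^0,\dots,B^t,W)$. The same reasoning then applies to $(H^0,\dots,H^{t+1},X_0)$. Induction proves the claim.

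\emph{A diagonal system.} Let $\mu_{n,k}^H,\mu_{n,k}^B$ be the empirical laws of the $k$-th system, and put
\[
d_{n,k}=\E\min\bigl\{1,\ \norm{\bC-\bC^{(k)}}+\Wass(\mu_{n,k}^H,\mu^H)+\Wass(\mu_{n,k}^B,\mu^B)\bigr\}.
\]
Then $\lim_k\limsup_nd_{n,k}=0$, so $d_{n,k(n)}\to0$ for some sequence $k(n)\to\infty$. Mark the quantities of the system $k(n)$ with a tilde. Thus $\norm{\bC-\tilde\bC}\toP0$, and the tilde system satisfies \eqref{eq:mainW}. Together with (ii), this shows that $\av{\tilde\bu}$ is bounded in probability for every tilde iterate $\tilde\bu$.

Write $\bu\approx\bv$ if $\av{\bu-\bv}\toP0$. Lemma~\ref{lem:W}(b), applied to $(\tilde f_t-f_t)^2$, $\partial_1\tilde f_t$, and their analogues for $g$, gives
\begin{equation}\label{eq:tilde}
\begin{aligned}
\tilde\bq^t&\approx f_t(\tilde\bh^t,\bx_0), &\qquad \tilde\lambda_t&\toP\bar\lambda_t:=\rho^{-1}\E\,\partial_1f_t(H^t,X_0),\\
\tilde\bm^t&\approx g_t(\tilde\bb^t,\bw), & \tilde\xi_t&\toP\bar\xi_t:=\E\,\partial_1g_t(B^t,W).
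\end{aligned}
\end{equation}

\emph{Comparison of the iterates.} Suppose $\bh^t\approx\tilde\bh^t$ and $\bm^{t-1}\approx\tilde\bm^{t-1}$, as holds for $t=0$. The empirical laws of $(\bh^t,\bx_0)$ and $(\tilde\bh^t,\bx_0)$ are within $\Wass$-distance $\av{\bh^t-\tilde\bh^t}$, so they have the same limit. Lemma~\ref{lem:W}(b) gives $\lambda_t\toP\bar\lambda_t$. The Lipschitz bound and \eqref{eq:tilde} give $\bq^t\approx\tilde\bq^t$. Hence every term on the right of
\begin{equation}\label{eq:diff}
\bb^t-\tilde\bb^t=\bC(\bq^t-\tilde\bq^t)+(\bC-\tilde\bC)\tilde\bq^t-\lambda_t(\bm^{t-1}-\tilde\bm^{t-1})-(\lambda_t-\tilde\lambda_t)\tilde\bm^{t-1}
\end{equation}
is $\approx\mathbf 0$, and $\bb^t\approx\tilde\bb^t$. The same steps for the second line of \eqref{eq:amp} give $\xi_t\toP\bar\xi_t$, $\bm^t\approx\tilde\bm^t$, and $\bh^{t+1}\approx\tilde\bh^{t+1}$. By induction, these relations hold for all $t\le T$. Pairing coordinates with the same index transfers \eqref{eq:mainW} from the tilde system to $(\bC,f,g)$.
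\end{proof}

\subsection{Entry derivatives}

Fix the side data, and run \eqref{eq:amp} with a deterministic matrix $\bC$ in place of $\bA$. Let $\Phi(\bC)$ be either $\int\phi\,d\mu_n^H$ or $\int\phi\,d\mu_n^B$, where $\phi=\norm{\cdot}^2$ or $\phi\in C_c^\infty$.

\begin{lemma}[Euclidean derivative bound]\label{lem:der}
Let $f_t,g_t\in C_b^\infty(\R^2)$ and $\psi\in C_b^\infty(\R)$, and put $F=\psi\circ\Phi$. There is a constant $a$, independent of $n$, $\bC$, $(i,j)$, and the side data, such that
\[
\Bigl|\frac{\partial^rF}{\partial C_{ij}^r}(\bC)\Bigr|\le(2+\norm\bC)^a\,n^{-1/2},\qquad 1\le r\le4 .
\]
\end{lemma}

\begin{proof}
Put $\partial=\partial/\partial C_{ij}$. Write $x\preceq y$ if $x\le(2+\norm\bC)^ay$ for some $a$ that is uniform in the stated sense. This notation absorbs constant factors. Call a smooth function $\bu(\bC)$ with values in $\R^n$ or $\R^N$, or a smooth scalar function $\theta(\bC)$, \emph{tame} if for $1\le r\le4$
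\[
\norm\bu\preceq\sqrt n,\quad\norm{\partial^r\bu}\preceq1,
\qquad\text{respectively}\qquad
\abs\theta\preceq1,\quad\abs{\partial^r\theta}\preceq n^{-1/2}.
\]
Sums and bounded constant multiples of tame functions are tame. There are four further rules.
\begin{enumerate}
\item[(1)] \emph{If $\bu_1,\dots,\bu_k$ are tame, $\bs$ does not depend on $\bC$, and $\zeta\in C_b^\infty$, then $\zeta(\bu_1,\dots,\bu_k,\bs)$ is tame and has bounded coordinates.} By the chain rule, its $r$-th derivative is a sum of boundedly many terms. Each is the entrywise product of a vector with bounded coordinates and at least one factor $\partial^l\bu_m$ with $1\le l\le r$. Now use $\norm{\bu\odot\bv}\le\norm\bu_\infty\norm\bv\le\norm\bu\norm\bv$.

\item[(2)] \emph{If $\bu$ is tame and has bounded coordinates, then $\bC\bu$ is tame, and likewise for $\bC^*$.} Indeed,
\[
\partial^r(\bC\bu)=\bC\,\partial^r\bu+r\,(\partial^{r-1}\bu)_j\,\be_i .
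\]
The last term is controlled by the coordinate bound when $r=1$, and by tameness when $r\ge2$.

\item[(3)] \emph{If $\bu,\bv$ are tame, then so are $\langle\bu\odot\bv\rangle$ and $\langle\bu\rangle$.} By Cauchy--Schwarz, each term of $\partial^r\langle\bu\odot\bv\rangle$ is at most $cn^{-1}\norm{\partial^l\bu}\norm{\partial^{r-l}\bv}$ in absolute value. For $r\ge1$, at most one factor is undifferentiated. For $\langle\bu\rangle$, take $\bv=(1,\dots,1)$.

\item[(4)] \emph{If $\theta$ and $\bu$ are tame, then so is $\theta\bu$.} For $r\ge1$, the term $(\partial^r\theta)\bu$ of $\partial^r(\theta\bu)$ has norm $\preceq n^{-1/2}\sqrt n=1$. In every other term, both factors are $\preceq1$.
\end{enumerate}
Suppose $\bh^t$ and $\bm^{t-1}$ are tame, as they are for $t=0$. Then $\bq^t$ is tame with bounded coordinates by (1), $\lambda_t$ is tame by (1) and (3), and $\bb^t$ is tame by (2) and (4). The same rules apply to $\bm^t$, $\xi_t$, and $\bh^{t+1}$. Thus all iterates are tame.

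If $\phi\in C_c^\infty$, then $\Phi$ is tame by (1) and (3). If $\phi=\norm{\cdot}^2$, then (3) shows that $\Phi$ is a tame scalar plus $\av{\bx_0}^2$ or $\av\bw^2$, neither of which depends on $\bC$. In both cases $\abs{\partial^r\Phi}\preceq n^{-1/2}$ for $1\le r\le4$. Each term of $\partial^rF$ is a bounded derivative of $\psi$ times one or more of these derivatives.
\end{proof}

\subsection{Replacement with three matching moments}

\begin{theorem}[Bounded entries and regular maps]\label{thm:swap}
Let $\bX$ be as in Lemma~\ref{lem:Y} and independent of the side data, and let $(f,g)$ be regular. Then $(\bX,f,g)$ obeys state evolution.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:limit} with $\bC=\bY$ and with every approximating system equal to $(\bG,f,g)$. Its hypotheses hold by Theorem~\ref{thm:BM} and Lemmas~\ref{lem:subg} and~\ref{lem:Y}(c). Hence $(\bY,f,g)$ obeys state evolution.

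Let $\Phi$ be as in Lemma~\ref{lem:der}, let $\ell$ be its predicted limit in \eqref{eq:main}, and put
\[
F=1-\exp\bigl(-(\Phi-\ell)^2\bigr).
\]
For any random matrices $\bC$, the statement $\Phi(\bC)\toP\ell$ is equivalent to $\E F(\bC)\to0$. It therefore suffices to prove $\E F(\bX)-\E F(\bY)\to0$.

Number the matrix positions $e=1,\dots,nN$ in any order, and let $\bE_e$ be the matrix unit at $e$. Let $\bD_e$ agree with $\bX$ before position $e$, vanish at $e$, and agree with $\bY$ after $e$. Then
\begin{equation}\label{eq:telescope}
F(\bX)-F(\bY)=\sum_{e=1}^{nN}\bigl\{F(\bD_e+X_e\bE_e)-F(\bD_e+Y_e\bE_e)\bigr\}.
\end{equation}
The matrix $\bD_e$ is the sum of a matrix covered by Lemma~\ref{lem:subg} and a matrix obtained from $\bS$ by setting some entries to zero. The latter has norm at most $\norm{\bS_{\rm abs}}$. With $a$ from Lemma~\ref{lem:der}, Lemma~\ref{lem:Y}(c) gives
\begin{equation}\label{eq:hybrid}
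\sup_{n,e}\E(2+\norm{\bD_e})^a<\infty .
\end{equation}
Since $2+\norm{\bD_e+y\bE_e}\le(2+\norm{\bD_e})(1+\abs y)$, Taylor's theorem and Lemma~\ref{lem:der} give, for all $y\in\R$,
\[
\Bigl|F(\bD_e+y\bE_e)-\sum_{r=0}^3\frac{y^r}{r!}\,\partial_e^rF(\bD_e)\Bigr|
\le n^{-1/2}(2+\norm{\bD_e})^a\,y^4(1+\abs y)^a .
\]
Set $y=X_e$ and $y=Y_e$. Both are independent of $(\bD_e,\bx_0,\bw)$, and the Taylor coefficients are integrable by \eqref{eq:hybrid}. By Lemma~\ref{lem:Y}(a), the two Taylor polynomials have equal expectations. By \eqref{eq:hybrid} and Lemma~\ref{lem:Y}(b), each remainder has absolute expectation at most $cn^{-1/2}n^{-5/3}$. Summing in \eqref{eq:telescope},
\begin{equation}\label{eq:rate}
\abs{\E F(\bX)-\E F(\bY)}\le c\,nN\,n^{-1/2}\,n^{-5/3}\le c\,n^{-1/6}.
\end{equation}
This tends to zero, as required.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:assembly}

We approximate $(\bA,f,g)$ by systems covered by Theorem~\ref{thm:swap}, and then apply Proposition~\ref{prop:limit} once more.

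\subsection{Approximating the nonlinearities}

\begin{lemma}[Regular approximation]\label{lem:smooth}
Under Assumption~\ref{ass:functions}, there are regular maps $(f^{(k)},g^{(k)})$ that satisfy condition \textup{(ii)} of Proposition~\ref{prop:limit}.
\end{lemma}

\begin{proof}
Let $\chi:\R^2\to[0,1]$ be smooth, equal to $1$ on the unit ball, and zero outside the ball of radius $2$. Let $\eta_k$ be a smooth probability density supported in the ball of radius $1/k$. For $z=(x,s)$ and $0<\varepsilon_k\le1/k$, put
\[
f_t^{(k)}(z)=\chi(z/k)\,(f_t*\eta_k)(z)+\varepsilon_k\cos x ,
\]
and define $g_t^{(k)}$ in the same way. These maps lie in $C_b^\infty$. They equal $\varepsilon_k\cos x$ for $\abs x>2k$, so they are nonconstant in $x$ for every $s$. At most one value of $\varepsilon_k$ makes $f_0^{(k)}(0,X_0)$ vanish almost surely. Any other choice gives regular maps.

The convolution $f_t*\eta_k$ is $L$-Lipschitz and bounded by $L(2+\norm z)$, which is at most $4kL$ on the support of $\chi(\cdot/k)$. Hence $\norm{\nabla f_t^{(k)}}_\infty\le L+4L\norm{\nabla\chi}_\infty+1$ and $\abs{f_t^{(k)}(0)}\le2L+1$. Since $f_t$ and $\partial_1f_t$ are continuous, $f_t^{(k)}$ and $\partial_1f_t^{(k)}$ converge to them locally uniformly. The same holds for $g_t$.
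\end{proof}

\subsection{Approximating the matrix}

\begin{lemma}[Truncation]\label{lem:trunc}
Under Assumption~\ref{ass:matrix}, $\sup_n\E\norm\bA<\infty$. If $\delta:=\nu_4(M)^{1/4}\le1/2$, then $\bAh_M$ is well defined, $\abs{U_{ij}^{(M)}}\le4M$, and $\sup_n\E\norm{\bA-\bAh_M}\le c\delta$, with $c$ independent of $M$.
\end{lemma}

\begin{proof}
Drop the indices, and let $R$ be $U\ind\{\abs U>M\}$ minus its mean. Then $\norm R_{L^2}\le\delta$ and $\norm R_{L^4}\le2\delta$. The centered truncation of $U$ is $U-R$, and $\abs{U-R}\le2M$. Its standard deviation $\sigma$ satisfies $\abs{\sigma-1}\le\norm R_{L^2}\le\delta\le1/2$. Thus $U^{(M)}=(U-R)/\sigma$ is bounded by $4M$, and
\[
\norm{U-U^{(M)}}_{L^4}=\sigma^{-1}\norm{(\sigma-1)U+R}_{L^4}\le2\delta\,(\norm U_{L^4}+2).
\]
Apply Theorem~\ref{thm:latala} to $\bA$ and to $\bA-\bAh_M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
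Take $(f^{(k)},g^{(k)})$ from Lemma~\ref{lem:smooth}. By Theorem~\ref{thm:swap}, the system $(\bAh_k,f^{(k)},g^{(k)})$ obeys state evolution for all large $k$. Lemmas~\ref{lem:trunc} and~\ref{lem:smooth} verify conditions (i) and (ii) of Proposition~\ref{prop:limit}. Hence $(\bA,f,g)$ obeys state evolution.

Part (a) follows by bounded convergence. For (c), the convergence in probability in \eqref{eq:mainW} holds almost surely along some deterministic subsequence. Along it, \eqref{eq:main} holds almost surely for all $\phi\in\PL(2)$ at once.

For (b), the matrix $\bAh_M$ itself satisfies Assumption~\ref{ass:matrix}, so $(\bAh_M,f,g)$ satisfies \eqref{eq:main} in probability. It remains to check uniform integrability. We have $\abs{\lambda_t}\le L/\rho_n$ and $\abs{\xi_t}\le L$, and the maps grow at most linearly. Induction in \eqref{eq:amp} therefore bounds every iterate $\bu$ by
\[
\av\bu\le\Gamma:=(2+\norm{\bAh_M})^c\,(1+\av{\bx_0}+\av\bw).
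\]
Each $\PL(2)$ statistic is then at most $c\Gamma^2$ in absolute value. By Jensen's inequality, $\E\av{\bx_0}^4\le\E X_0^4$ and $\E\av\bw^4\le\E W^4$. Independence and Lemma~\ref{lem:subg} give $\sup_n\E\Gamma^4<\infty$. The statistics are bounded in $L^2$, so they converge in $L^1$.
\end{proof}

\section{Scope}\label{sec:scope}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\begin{remark}[Comparison with the original proof]
The sparse correction takes the place of the source expansion, the aggregate derivative estimates, the change of Taylor base point, and the randomized replacement in \cite[Sections~4.3--4.6]{DK26}. Working with bounded maps takes the place of the cavity estimates in \cite[Section~4.2]{DK26}, because rule (2) of Lemma~\ref{lem:der} is the only step that needs a coordinate bound on an iterate. The empirical Onsager coefficients are differentiated directly, so there is no auxiliary recursion with deterministic coefficients. Singular covariances need no separate treatment.

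The cost is quantitative. The rate $n^{-1/6}$ in \eqref{eq:rate} is weaker than the rate $n^{-1/2+\varepsilon}$ of the smooth comparison in \cite[Theorem~4.9]{DK26}, and the argument does not give the entrywise estimates of \cite{Han25}. Neither is part of Theorem~\ref{thm:main}.
\end{remark}

Boundedness of the approximating maps also permits a weaker tail condition.

\begin{proposition}[Bounded fourth moments suffice]
In Assumption~\ref{ass:matrix}, replace the condition on $\nu_4$ by two conditions: the squares $U_{ij}^2$ are uniformly integrable, and $\norm\bA$ is bounded in probability. Then $(\bA,f,g)$ still obeys state evolution. Both conditions hold if $\sup_{n,i,j}\E U_{ij}^4<\infty$.
\end{proposition}

\begin{proof}
Put $\kappa(\bD)=\sup_{\norm\bq_\infty\le1}\av{\bD\bq}$. Let $\bD$ have columns $\bd_j$ and independent centered entries of variance at most $\delta^2/n$. With independent random signs $\epsilon_j$, duality and the symmetrization and contraction inequalities \cite[Lemma~6.3 and Theorem~4.12]{LT91} give
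\[
\sqrt n\,\E\kappa(\bD)=\E\sup_{\norm\bu\le1}\sum_j\abs{\bu^*\bd_j}
\le\sup_{\norm\bu\le1}\sum_j\E\abs{\bu^*\bd_j}+4\,\E\Bigl\|\sum_j\epsilon_j\bd_j\Bigr\|
\le\frac{N\delta}{\sqrt n}+4\delta\sqrt N .
\]
Thus $\E\kappa(\bD)\le c\delta$, and likewise $\E\kappa(\bD^*)\le c\delta$. The computation in Lemma~\ref{lem:trunc}, with $L^2$ in place of $L^4$, shows that this applies to $\bD=\bA-\bAh_M$ with $\delta\to0$ as $M\to\infty$.

Let $\gamma_k$ bound the maps $f_t^{(k)},g_t^{(k)}$ of Lemma~\ref{lem:smooth} for $t\le T$. Choose $M_k$ so large that
\[
\omega_k:=\gamma_k\bigl\{\kappa(\bA-\bAh_{M_k})+\kappa(\bA^*-\bAh_{M_k}^*)\bigr\}
\quad\text{satisfies}\quad\sup_n\E\,\omega_k\le1/k .
\]
The proof of Proposition~\ref{prop:limit} uses $\norm{\bC-\bC^{(k)}}$ only to bound the term $(\bC-\tilde\bC)\tilde\bq^t$ in \eqref{eq:diff} and its counterpart $(\bC-\tilde\bC)^*\tilde\bm^t$. For $\bC=\bA$ and $\bC^{(k)}=\bAh_{M_k}$, the quantity $\omega_k$ serves the same purpose. Theorem~\ref{thm:swap} therefore gives the first claim. The second follows from Markov's inequality and Theorem~\ref{thm:latala}.
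\end{proof}

\appendix

\section{Proofs of the Standard Lemmas (Section~\ref{sec:toolbox})}\label{app:toolbox}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
First let $\mu_n$ be deterministic. By \cite[Definition~6.8 and Theorem~6.9]{Villani09}, convergence in $\Wass$ is equivalent to weak convergence together with convergence of second moments. It implies convergence of the integrals of continuous functions of at most quadratic growth, and also $\lim_{R\to\infty}\limsup_n\int_{\norm\bv>R}\norm\bv^2d\mu_n=0$.

Weak convergence to a probability measure can be tested on a countable, uniformly dense subset of $C_c^\infty$. This gives (a). Part (b) follows from the bound, valid for $R\ge1$,
\[
\int\abs{\phi_n-\phi}\,d\mu_n\le\sup_{\norm\bv\le R}\abs{\phi_n(\bv)-\phi(\bv)}+4c\int_{\norm\bv>R}\norm\bv^2\,d\mu_n .
\]
For random $\mu_n$, each part uses only countably many limits in probability. Every subsequence has a further subsequence along which all of them hold almost surely, and the deterministic case applies there.
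\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subg}]
By Hoeffding's lemma and independence, $\E\exp(z\,\bu^*\bD\bv)\le\exp(\beta^2z^2/(2n))$ for unit vectors $\bu,\bv$ and real $z$. The two unit spheres have $1/4$-nets of sizes at most $9^n$ and $9^N$, and $\norm\bD$ is at most twice the maximum of $\abs{\bu^*\bD\bv}$ over these nets \cite[Section~4.4]{Vershynin18}. Hence
\[
\PP(\norm\bD>2r)\le2\cdot9^{n+N}e^{-nr^2/(2\beta^2)}\le2e^{-r^2/(4\beta^2)}
\]
for all $r$ above a constant independent of $n$. Integration in $r$ bounds every moment.
\end{proof}

\end{document}
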